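# The Completeness of Piecemeal Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When no study can measure every variable of interest, a causal theory must be assembled from small studies. The known limits on such piecemeal inference are mostly limits on what follows from the conditional independences that the studies reveal. But a study delivers a whole probability table, and tables can separate theories that independences cannot. Do the limits survive? I show that they do when every set of $k$ variables is studied: assuming the Markov and faithfulness conditions, the tables are guaranteed to settle a causal question if and only if the independences are. The main step holds for any collection of studies. If adding causal links to a theory changes no observable independence, then the two theories have faithful distributions that agree exactly in every study.

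## 1 Introduction

Suppose one team of epidemiologists records salt intake and blood pressure, a second records blood pressure and kidney function, and a third records salt intake and kidney function. A reviewer who wants a causal theory of all three variables might note which variables are associated in each study, and then list the theories that predict those associations. Algorithms such as that of Tillman, Danks, and Glymour ([2008]) automate this kind of reasoning.

Mayo-Wilson ([2011], [2014]) shows that the list is often longer than a single large study would leave it. He counts two theories as indistinguishable when they entail the same conditional independences within each study. Our reviewer, however, has discarded nearly all of her data. She knows how strong each association is and what form it takes, and she could compare these numbers across studies. Is the problem of piecemeal induction a limit on what small studies can tell us, or only on one way of reading them? I answer this question for the case at the centre of Mayo-Wilson's article, in which any $k$ variables can be measured together.

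Section 2 explains why the question is not trivial and reviews earlier work. Section 3 states the main results: for questions that must be answered correctly whatever the truth may be, the discarded numbers add nothing. Section 4 shows that the resulting underdetermination is not confined to exceptional distributions, and marks two boundaries of the results. Proofs are in Appendix B.

## 2 Independence Facts and Tables

A *causal theory* is a directed acyclic graph on a set $V$ of $n$ variables. Each variable takes finitely many values, with no bound fixed in advance. A distribution is *faithful* to a theory if its conditional independences are exactly those that the theory entails by the Causal Markov condition. I assume throughout that the true distribution is strictly positive and faithful to the true theory.

A *study* is a subset $U\subseteq V$. Its *table* is the marginal distribution on $U$, which is what unlimited sampling would reveal. Different studies sample different individuals. Given a collection $\mathcal U$ of studies, there are two ways in which theories $G$ and $H$ might be alike:

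- They are *$\mathcal U$-equivalent* if they entail the same conditional independences within each study. This is Mayo-Wilson's relation.
- They are *$\mathcal U$-confusable* if there are strictly positive distributions $P$, faithful to $G$, and $Q$, faithful to $H$, that have the same table in every study.

When $\mathcal U$ consists of all sets of at most $k$ variables, I write *$k$-equivalent* and *$k$-confusable*. Theories that are $n$-equivalent are called *Markov equivalent*.

Confusable theories are equivalent. For one comprehensive study the converse holds too, because every theory has a faithful distribution (Geiger and Pearl [1990]; Meek [1995]).

Mayo-Wilson ([2014], Appendix A4) glosses $\mathcal U$-equivalence as though the converse always held. It does not. Consider the chains $x\to y\to z$ and $x\to z\to y$. They are 2-equivalent, as both make every pair of variables dependent. Under the first, however, mutual information satisfies

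$$I(x;y)-I(x;z)=I(x;y\mid z)>0,\tag{1}$$

and under the second the sign is reversed. So pairwise tables always tell the two apart.

This phenomenon is known. Chow and Liu ([1968]) recover trees from pairwise tables. Liu and Chen ([2026]) note that, if each variable is known to have fewer than $k$ direct causes, then $k$-variable tables determine the Markov equivalence class, although their independences need not.

In the other direction, Liu and Chen ([2026], Lemma 7) construct confusable pairs from a complete graph with one edge removed. Mayo-Wilson ([2019]) studies worst cases for experimental data and under parametric assumptions. Budroni, Miklin, and Chaves ([2016]) ask which theories given tables can refute when faithfulness is not assumed. The equivalence relation itself is well understood (Wienöbst and Liśkiewicz [2020]; Kocaoglu [2023]). To my knowledge, no earlier result passes from equivalence to confusability for general graphs when $k<n$.

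## 3 Piecemeal Completeness

Each of the two chains has a link that the other lacks. The first theorem shows that this is essential.

**Theorem 1:**
Let $\mathcal U$ be any collection of studies, and let $G$ be a subgraph of $H$. Then $G$ and $H$ are $\mathcal U$-confusable if and only if they are $\mathcal U$-equivalent.

The studies may have any sizes and overlaps, and some variables may never be measured. The difficulty lies in faithfulness. The extra links cannot be idle, as they must produce every dependence that $H$ predicts, including dependences among distant variables. Nor is it enough to make them weak, as the tables must agree exactly.

The proof has two parts. The first is graphical: no study can stand between an added link and a dependence that the link creates, for a study that did would lose an independence of its own. The second part uses the resulting detours, one around each study, to carry pieces of a secret. Every study misses a piece and so sees no change.

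To compare theories that are not nested, I use a known result. Call a theory *$k$-maximal* if no theory obtained by adding an edge to it is $k$-equivalent to it.

**Theorem 2 (Wienöbst and Liśkiewicz [2020]):**
Any two $k$-maximal theories that are $k$-equivalent are Markov equivalent.

Together, the two theorems give the main result.

**Theorem 3:**
Every $k$-equivalence class contains a theory that is $k$-confusable with all of its members. Hence two theories are $k$-equivalent if and only if some theory is $k$-confusable with both.

For instance, our two chains cannot be confused with each other, but each can be confused with the complete graph.

To see what follows, let a *causal question* be any function $f$ of the true theory. It might report whether $x$ is a direct cause of $y$, or how many links there are. Say that the tables *settle* $f$ if they always determine its value, that is, if $f(G)=f(H)$ whenever $G$ and $H$ are confusable. Unless this is so, no statistical method converges to the right answer under every faithful distribution. Say that the independence facts settle $f$ if $f(G)=f(H)$ whenever $G$ and $H$ are equivalent.

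**Corollary 1 (Completeness):**
The tables of all $k$-variable studies settle a causal question if and only if their independence facts do.

Mayo-Wilson calls a theory *$k$-underdetermined* if it is $k$-equivalent to some theory to which it is not Markov equivalent.

**Corollary 2:**
A theory is $k$-underdetermined if and only if it is $k$-confusable with some theory to which it is not Markov equivalent.

So the study size needed to guarantee that a given theory is identified is the same for the best possible method as for independence testing. In particular, the proportion $p_k(n)$ of $k$-underdetermined theories, which Mayo-Wilson shows to approach one, describes a limit on all methods.

## 4 The Frequency and Extent of Confusion

The distributions built in the proof of Theorem 1 are contrived. One might hope that a typical distribution leaves no room for undetected links. If the variables take enough values, that hope fails.

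**Theorem 4:**
For every $n$ there is a $d_0$ such that the following holds whenever each variable takes $d\ge d_0$ values. Let $H$ be obtained from $G$ by adding one edge, and suppose the two are $k$-equivalent. Then for almost every choice of the conditional probabilities of $G$, some strictly positive distribution faithful to $H$ has the same $k$-variable tables.

By Theorem 2, a pair that is adjacent in some $k$-equivalent theory is adjacent in every $k$-maximal extension of $G$, and the corresponding edge can be added to $G$ by itself. So *the tables almost surely rule out exactly the same adjacencies as the independence facts*. The theorem is one-sided. It says that typical tables of the sparser theory can be imitated by the denser one, and makes no claim about typical tables of the denser one.

Next, how far does confusability between two given theories fall short of equivalence? There is an exact answer in the best case for piecemeal inquiry, when every proper subset of the variables is studied.

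**Theorem 5:**
Suppose $G$ and $H$ are not Markov equivalent. They are $(n-1)$-confusable if and only if they are $(n-1)$-equivalent and, in at least one of them, some variable is a direct effect of all the others.

Finally, although Theorem 1 holds for all collections of studies, Corollary 1 does not. The following design is taken from Tsamardinos, Triantafillou, and Lagani ([2012]).

**Example:**
Let $V=\{x,y,z,w\}$, and let the studies be $\{x,y,w\}$ and $\{x,z,w\}$. The tables settle whether the truth is Markov equivalent to $x\to y\to z\to w$. The independence facts do not.

Here each study finds a mediator between $x$ and $w$, and only the numbers reveal which mediator is nearer to $x$.

## 5 Conclusion

When any $k$ variables can be measured together, the problem of piecemeal induction is a limit of the data. A guarantee that goes beyond the independence facts requires a further assumption, such as a bound on the number of direct causes or a parametric family.

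Three questions remain. First, for which other collections of studies is conditional independence complete? Theorem 1 gives a sufficient condition: that any two equivalent theories be linked, within their class, by edge additions, edge deletions, and Markov equivalences. Second, is there a graphical criterion like Theorem 5 for smaller $k$? Third, does Theorem 4 hold when several edges are added at once, and how many values does it need?

## Appendix A

### A1. Definitions

The *family* $\mathrm{fam}_G(c)$ consists of $c$ and its parents in $G$. Every vertex counts as its own ancestor and descendant, and $An_G(Z)$ is the set of ancestors of members of $Z$. If $C=An_G(C)$, the *moral graph* $M_G(C)$ is the undirected graph on $C$ that joins two vertices when both lie in $\mathrm{fam}_G(c)$ for some $c\in C$. A single vertex counts as a path, and a path *avoids* $U$ if none of its vertices is in $U$.

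A distribution is *Markov* to $G$ if it is a product of conditional distributions of each variable given its parents. Such a distribution satisfies every independence given by $d$-separation in $G$.

If $G\subseteq H$, call a triple $(a,b,S)$ *new* if $a$ and $b$ are $d$-separated given $S$ in $G$ but not in $H$. Adding edges never creates a $d$-separation. Hence, if $G\subseteq H$ are $\mathcal U$-equivalent, every graph between them is $\mathcal U$-equivalent to both.

### A2. Previous Results

**Proposition 1 (Lauritzen *et al.* [1990]; Shachter [1998])**
For distinct $a,b\notin S$, the following are equivalent:

1. $a$ and $b$ are $d$-connected given $S$ in $G$.
2. Some path from $a$ to $b$ in $M_G(An_G(S\cup\{a,b\}))$ avoids $S$.
3. Some walk from $a$ to $b$ in $G$, possibly repeating vertices and edges, is *open* given $S$: its colliders are in $S$ and its non-colliders are not.

**Proposition 2 (Verma and Pearl [1990])**
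Two theories are Markov equivalent if and only if they have the same adjacencies and unshielded colliders.

**Proposition 3 (Meek [1995])**
Fix a number of values, at least two, for each variable. Almost every choice of conditional probabilities for $G$ gives a strictly positive distribution faithful to $G$.

I also use *products* of distributions on $V$, as in Geiger and Pearl ([1993]). The factors are sampled independently, and each variable takes the tuple of its values. Products preserve positivity, the Markov property, and agreement of tables. A conditional dependence in any factor is a conditional dependence in the product.

## Appendix B

### B1. No Study Separates an Edge from Its Effects

**Lemma 1**
Let $H$ be obtained from $G$ by adding $u\to v$, and let $(a,b,S)$ be new. Put $Z=S\cup\{a,b\}$, $A=An_H(Z)$, and $F=\mathrm{fam}_H(v)$. Then $v\in A$, and $M_H(A)$ contains a path from $F$ to $Z$ that avoids $U$ in each of the following cases:

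(i) $U=Z\setminus\{a\}$ or $U=Z\setminus\{b\}$.

(ii) $G$ and $H$ have the same $d$-separations within $U$.

**Proof**
Put $A'=An_G(Z)$, and order the vertices topologically for $H$. By Proposition 1, there is a path $\pi$ from $a$ to $b$ in $M_H(A)$ that avoids $S$, and there is no such path in $M_G(A')$. If $v\notin A$, these moral graphs would coincide. So $v\in A$.

A directed path that starts at $v$ or later cannot use $u\to v$, so every vertex of $A$ from $v$ onwards lies in $A'$. Every vertex of $A\setminus A'$ has a directed path to $u$ in $G$, and that path stays in $A\setminus A'$.

*Case (i).* By symmetry, let $U=Z\setminus\{a\}$. Each edge of $\pi$ lies in $\mathrm{fam}_H(c)$ for some $c\in A$. As $\pi$ is not a path in $M_G(A')$, for some edge we have $c=v$ or $c\notin A'$. Let $x$ be the end of this edge nearer to $a$. The part of $\pi$ from $x$ to $a$ avoids $U$. If $c=v$, then $x\in F$, and we are done. Otherwise, $x$ is equal or adjacent to $c$, and $c$ is joined to $u\in F$ by a path outside $A'$, and hence outside $Z$.

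*Case (ii).* Suppose every path from $F$ to $Z$ meets $U$. Let $K$ be the set of vertices reachable from $F$ in $M_H(A)$ by paths avoiding $U$. Then $K\cap Z=\emptyset$. As $F$ is a clique, $K$ is empty or connected. Define

$$D=\{v\}\cup\{c\in A:\mathrm{fam}_H(c)\cap K\neq\emptyset\},\qquad B=\bigcup_{c\in D}\mathrm{fam}_H(c)\setminus K.$$

Then $K\subseteq D\subseteq K\cup B$ and $B\subseteq U$. Every neighbour of $K$ in $M_H(A)$ lies in $K\cup B$.

Let $w$ be the last vertex of $D$, and hence of $K\cup B$. Each vertex of $K$ is outside $Z$, so it has a child in $A$, and that child is in $D$. Therefore $w\notin K$, and so $w\in B\cap A'$.

By following children, we also see that every vertex of $D$ has a descendant in $B$, and that $v$ has one in $B\cap A'$. Vertices of $B\setminus A'$ are ancestors of $v$ in $H$. Thus

$$D\subseteq An_H(B\cap A').\tag{2}$$

**Claim**
Suppose $A'\subseteq C\subseteq A$ and $C=An_G(C)$. For each $x\in B\cap C$ other than $w$, there is a path from $w$ to $x$ in $M_G(C)$ whose second vertex is a parent of $w$ in $G$ and whose interior lies in $K$.

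To prove the claim, put $W=B\cap C$. By (2), the families in $H$ of all vertices of $D$ are cliques of $M_H(An_H(W))$. If $K$ is empty, then $w$ and $x$ both lie in $F$. Otherwise, each of these families meets $K$, and they join $w$ to $x$ through $K$. Either way, $w$ and $x$ are $d$-connected given $W\setminus\{w,x\}$ in $H$.

Because $W\subseteq U$, the same is true in $G$. So $M_G(An_G(W))$ has a path from $w$ to $x$ whose interior avoids $W$. This path lies in $M_G(C)$, so its interior avoids $B$. As $w$ is the last vertex of $An_G(W)$, the second vertex is a parent of $w$, and so lies in $K\cup B$. Neighbours of $K$ also lie in $K\cup B$, so every interior vertex is in $K$. This proves the claim.

Next, I show that $A\setminus A'\subseteq D$. If not, let $x$ be the last vertex of $A\setminus(A'\cup D)$. It has a child $c\in A$ in $H$. Either $x\to c$ is the added edge, so that $c=v$, or $c\notin A'$. In both cases $c\in D$, and so $x\in B$.

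Apply the claim, with $C$ consisting of $A'$ and all vertices of $A$ up to and including $x$. In $G$, the vertex $x$ has no child in $C$. So the vertex before $x$ on the path is a parent of $x$. It is not $w$, which is later than $x$, and so it lies in $K$. Then $x\in D$, a contradiction.

It follows that the family of each $c\in A\setminus D$ is a clique of $M_G(A')$ disjoint from $K$. Mark the edges of $\pi$ that lie in no such family. The unmarked edges belong to $M_G(A')$. Let $x$ and $y$ be the ends of a maximal run of marked edges. Both lie in $K\cup B$. Each is an end of $\pi$ or of an unmarked edge, so both lie in $B\cap A'$.

Apply the claim with $C=A'$. If one of $x,y$ is $w$, it joins them through $K$. If neither is, take the paths from $w$ to $x$ and to $y$, and delete $w$. Their second vertices are parents of $w$, and so are equal or adjacent. Again $x$ and $y$ are joined through $K$ in $M_G(A')$.

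Since $K\cap S=\emptyset$, replacing every run in this way connects $a$ to $b$ in $M_G(A')$ while avoiding $S$. This is a contradiction. ∎

### B2. Proof of Theorem 1

The next lemma borrows two ideas. Building a distribution along a connecting path goes back to Geiger and Pearl ([1990]). Splitting a secret among several routes is standard in secure message transmission (Dolev *et al.* [1993]).

**Lemma 2**
Let $G\subseteq H$ be $\mathcal U$-equivalent, and let $(a,b,S)$ be new. There are strictly positive distributions $P$, Markov to $G$, and $Q$, Markov to $H$, with the same tables, such that $a$ and $b$ are dependent given $S$ under $Q$.

**Proof**
We may replace $H$ by a minimal graph between $G$ and $H$ for which the triple is new. Put

$$Z=S\cup\{a,b\},\qquad A=An_H(Z),\qquad \mathcal U^+=\mathcal U\cup\{Z\setminus\{a\},\,Z\setminus\{b\}\}.$$

Let $v_1,\dots,v_m$ be the distinct heads of the added edges. Put $F_i=\mathrm{fam}_H(v_i)$ for $i\geq1$, and $F_0=Z$. By minimality, Lemma 1 applies to $H-e$ and $H$ for each added edge $e$. So for all $i\ge1$ and $U\in\mathcal U^+$, some path in $M_H(A)$ joins $F_i$ to $F_0$ and avoids $U$.

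Every $c\in A$ has a directed path in $G$ to a member of some $F_j$. To find it, follow a directed path to $Z$ in $H$, and stop at the tail of the first added edge, if there is one. When $c=v_i$, this gives an index $j\ne i$.

*Construction of $P$.* Each variable will store a list of signs $\pm1$, some of which are *assigned* to indices in $\{0,\dots,m\}$. To *deliver* a sign stored at $c$ is to copy it from vertex to vertex along the path just described, and to assign the last copy to $j$. If the path is a single vertex, the sign itself is assigned. We use independent devices of two kinds.

(a) For each $i\ge1$, the variable $v_i$ stores a fresh uniform sign $\gamma_i$. Assign it to $i$, and also deliver it to an index other than $i$.

(b) For each $U\in\mathcal U^+$ and each non-empty $I\subseteq\{1,\dots,m\}$, take a shortest path $w_0,\dots,w_l$ in $M_H(A)$ that avoids $U$ and runs from $\bigcup_{i\in I}F_i$ to $\bigcup_{i\notin I}F_i$. The second union includes $F_0$, so such a path exists. None of its edges lies within any $F_i$, or it could be shortened. Hence $w_{t-1}$ and $w_t$ lie in $\mathrm{fam}_G(c_t)$ for some $c_t\in A$.

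Each $w_t$ stores a fresh uniform sign $\beta_t$. Each $c_t$ stores the product $\beta_{t-1}\beta_t$, which is then delivered. Assign $\beta_0$ to an index in $I$ whose set contains $w_0$. Assign $\beta_l$ to an index outside $I$ whose set contains $w_l$.

Finally, whenever a product or a copy is stored, flip it independently with probability $\eta$. The resulting distribution $P$ is Markov to $G$, and it is strictly positive for $0<\eta<1$.

Let $\chi_i$ be the product of the signs assigned to $i$. It is a function of the variables in $F_i$. Write $\chi_I=\prod_{i\in I}\chi_i$. When $\eta=0$, the signs assigned by any one device multiply to $1$, and so

$$\chi_0=\chi_1\cdots\chi_m\quad\text{almost surely}.\tag{3}$$

*Construction of $Q$.* Define

$$Q=P\prod_{i=1}^m\left(1+\tfrac12\chi_i\right)=P\sum_{I\subseteq\{1,\dots,m\}}2^{-|I|}\chi_I.$$

The $i$th factor multiplies the conditional distribution of $v_i$ by a positive function of $\mathrm{fam}_H(v_i)$. The result is still a conditional distribution. This is because $\gamma_i$ occurs exactly once in $\chi_i$, and is uniform given the parents of $v_i$ and the other signs at $v_i$. So $Q$ is a distribution Markov to $H$, and it is strictly positive when $P$ is.

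*The tables agree.* Fix $U\in\mathcal U^+$ and a non-empty $I$. Negate all of $\beta_0,\dots,\beta_l$ in the device for $U$ and $I$. This preserves the products $\beta_{t-1}\beta_t$, and hence $P$. It changes no variable in $U$, and it negates $\chi_I$. Therefore

$$E_P[\chi_I\mid U]=0.\tag{4}$$

So $P$ and $Q$ agree on every member of $\mathcal U^+$.

*The dependence is present.* When $\eta=0$, equations (3) and (4) give $E_P\chi_0=0$ and $E_Q\chi_0=2^{-m}$. By continuity, $P$ and $Q$ differ on $Z$ for small $\eta>0$. Now $a$ and $b$ are independent given $S$ under $P$. A distribution on $Z$ with this independence is determined by its marginals on $Z\setminus\{a\}$ and $Z\setminus\{b\}$, which $P$ and $Q$ share. So the independence fails under $Q$. ∎

**Proof of Theorem 1**
Confusable theories are equivalent, by faithfulness. Conversely, let $R$ be strictly positive and faithful to $G$. For each new triple $\tau$, take $P_\tau$ and $Q_\tau$ from Lemma 2. The products $R\times\prod_\tau P_\tau$ and $R\times\prod_\tau Q_\tau$ are strictly positive, have the same tables, and are Markov to $G$ and $H$ respectively. The factor $R$ supplies every dependence required by $G$, and the factors $Q_\tau$ supply the remaining ones required by $H$. ∎

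### B3. Proofs of Theorems 2 and 3

I include a short proof of Theorem 2 for convenience. The relation $\Rightarrow$ is a form of Wienöbst and Liśkiewicz's criterion for retaining an edge.

**Proof of Theorem 2**
Call $S$ *small* if $|S|\le k-2$. For $x,y\notin S$, write $x\sim_S y$ if they are equal or $d$-connected given $S$. For distinct $u,v$, write $u\Rightarrow v$ if $x\sim_S u$ implies $x\sim_S v$ whenever $S$ is small and $x,u,v\notin S$. This relation depends only on the $k$-equivalence class. Let $G$ be any member of the class.

(a) *If $u\to v$ is in $G$, then $u\Rightarrow v$.* Append the edge to an open walk.

(b) *If $u\Rightarrow v$ and $v$ is not an ancestor of $u$, then adding $u\to v$ preserves $k$-equivalence.* Take a walk in the enlarged graph that is open given a small $S$ and uses the added edge. Extend one occurrence of the edge backwards to a maximal directed segment $x\to\cdots\to u\to v$ of the walk. The vertices from $x$ to $u$ are outside $S$ and are not descendants of $v$.

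Let $S_0$ be $S$ without the descendants of $v$. In $G$ we have $x\sim_{S_0}u$, and so $x\sim_{S_0}v$. Take an open walk witnessing this, stopped at its first visit to $v$. Its vertices are ancestors of $S_0\cup\{x,v\}$, so only the last is a descendant of $v$. Hence it points into $v$, and its interior is open given $S$.

Substitute this walk for the segment. By maximality, $x$ remains an endpoint or a non-collider. The result is open and uses the added edge fewer times. Repeating the step gives an open walk in $G$.

(c) *If $u\Rightarrow v$ and $v$ is an ancestor of $u$, then $v\Rightarrow u$.* Let $S$ be small, with $x,u,v\notin S$ and $x\sim_S v$. As $u\sim_S u$, we also have $u\sim_S v$. Both connections give paths avoiding $S$ in the moral graph of $An_G(S\cup\{x,u\})$, which contains $v$. So $x\sim_S u$.

(d) *If $u\to v\leftarrow w$ is in $G$ and $v\Rightarrow u$, then $w\Rightarrow u$.* Let $S$ be small, with $x,u,w\notin S$ and $x\sim_S w$. If $v\in S$, append $w\to v\leftarrow u$ to an open walk. Otherwise $x\sim_S v$ by (a), and so $x\sim_S u$.

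By (a)–(c), two vertices $u,v$ are adjacent in a maximal member exactly when $u\Rightarrow v$ or $v\Rightarrow u$. Now let $u\to v\leftarrow w$ be an unshielded collider in a maximal member. By (d), neither $v\Rightarrow u$ nor $v\Rightarrow w$. By (a), every maximal member therefore directs both edges into $v$. Proposition 2 finishes the proof. ∎

**Proof of Theorem 3 and its corollaries**
Fix a maximal member $T$ of the class. Any member $G$ extends to a maximal member $G'$, and the two are confusable by Theorem 1. By Theorem 2, $G'$ and $T$ have the same faithful distributions. So $G$ is confusable with $T$. The converse part of the theorem holds because confusable theories are equivalent.

If the tables settle $f$, then $f(G)=f(T)$ throughout the class, which gives Corollary 1. For Corollary 2, apply Corollary 1 to the question whether the truth is Markov equivalent to the given theory. ∎

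### B4. Proof of Theorem 4

Let $u\to v$ be the added edge, and put $F=\mathrm{fam}_H(v)$. Let $X$ be the vector space of real functions of the variables in $F$ that sum to zero over the values of $v$. Given conditional probabilities for $G$, with joint distribution $P$, let $Q_\xi$ result from adding $\xi\in X$ to the conditional distribution of $v$.

The difference $Q_\xi-P$ is linear in $\xi$. So the perturbations that change no $k$-variable table form a subspace $X_0$ of codimension at most $\binom nk d^k$. For almost every $P$, Proposition 3 applies. Then, for small $\xi$, the distribution $Q_\xi$ is strictly positive, is Markov to $H$, and keeps every dependence of $P$. It remains to obtain the new dependences.

Fix a new triple $(a,b,S)$, and define $Z$ and $A$ as in Lemma 1. The corresponding independence holds under $Q_\xi$ when the polynomials

$$Q_\xi(x_a,x_b,x_S)\,Q_\xi(x_S)-Q_\xi(x_a,x_S)\,Q_\xi(x_b,x_S)\tag{5}$$

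all vanish. Let $J$ be their derivative at $\xi=0$, a linear map on $X$. If the rank of $J$ exceeds $\binom nk d^k$, then some polynomial (5) is non-zero on $X_0$. If this holds for every new triple, then almost every small $\xi\in X_0$ gives the required distribution.

The entries of $J$ are polynomials in the conditional probabilities. So it suffices to find one choice of these, not necessarily positive, for which the rank is large enough.

By Lemma 1(ii), no set of at most $k$ vertices meets every path from $F$ to $Z$ in $M_H(A)$. By Menger's theorem, there are $k+1$ vertex-disjoint such paths. Trim each so that only its first vertex is in $F$. Each of their edges then lies in $\mathrm{fam}_G(c)$ for some $c\in A$.

Define a distribution $P_2$, Markov to $G$, as follows. Each variable holds an independent uniform symbol from $\{1,\dots,q\}$, and a flag. The flag of $c$ is raised just when the flags of all its parents are raised and every path edge within $\mathrm{fam}_G(c)$ joins equal symbols. Since $A=An_G(F\cup Z)$, all flags in $F\cup Z$ are raised exactly when each path carries a constant symbol.

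For $y\in\{1,\dots,q\}^{k+1}$, let $\phi_y$ indicate that the first vertices of the paths carry $y$ and all flags in $F$ are raised. Define $\psi_y$ likewise from the last vertices and $Z$. Then $E_{P_2}[\phi_y\psi_{y'}]$ is positive if $y=y'$ and zero otherwise. Hence $E_{P_2}[\phi\mid Z]\neq0$ for every non-trivial linear combination $\phi$ of the $\phi_y$.

Let $P_1$ be the distribution built in Lemma 2 with $\mathcal U$ empty and $\eta=0$. Here $m=1$, and each variable stores at most $2n+1$ signs. Take $q=\lfloor d/2^{2n+2}\rfloor$ and $P=P_1\times P_2$, giving surplus values probability zero.

Let $\xi$ be $\chi_1\phi$ times the conditional distribution of $v$, and zero at surplus values. Then $\xi\in X$, because of the sign $\gamma_1$. The change $\Delta=Q_\xi-P$ equals $P\chi_1\phi$. By (4), its marginals on $Z\setminus\{a\}$ and $Z\setminus\{b\}$ vanish. By (3), its marginal on $Z$ is $P(x_Z)\,\chi_0\,E_{P_2}[\phi\mid Z]$, which is not zero. So $J\xi$ has entries $\Delta(x_a,x_b,x_S)P(x_S)$, and is not zero.

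Thus $J$ has rank at least $q^{k+1}$. This exceeds $\binom nk d^k$ for all $k\le n$ once $d$ is large in terms of $n$. ∎

### B5. Proofs of Theorem 5 and the Example

**Proof of Theorem 5**
Suppose $P$ and $Q$ witness confusability, so that the theories are equivalent. Suppose also that every family in both graphs is a proper subset of $V$. Then $\log P-\log Q$ is a sum of functions of proper subsets, and so has the same mean under $P$ and $Q$. That is,

$$\sum_x\,(P(x)-Q(x))(\log P(x)-\log Q(x))=0.$$

Every term is non-negative, so $P=Q$. By faithfulness, $G$ and $H$ are Markov equivalent, contrary to assumption.

Conversely, suppose the theories are $(n-1)$-equivalent and $y$ is a child of every other variable in $H$. Two non-adjacent variables of $H$ are $d$-separated by the parents of the later one. This statement does not involve $y$, and joining the two variables would falsify it. So $H$ is $(n-1)$-maximal. By the proof of Theorem 3, it is confusable with $G$. ∎

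**Proof of the Example**
The chains $x\to y\to z\to w$ and $x\to z\to y\to w$ are equivalent for these studies. In each, the only observable independences are those of $x$ and $w$ given $y$, and given $z$. So the independence facts do not settle the question.

Any equivalent theory has a collider-free path from $x$ to $w$, which must contain both $y$ and $z$. Suppose its order is $x,y,z,w$. There is no edge between $x$ and $w$. An edge between $x$ and $z$ would create a path $x,z,w$ that is open given $z$ if $z$ is a collider on it, and open given $y$ otherwise. An edge between $y$ and $w$ is excluded in the same way. So the theory is Markov equivalent to the first chain. The other order gives the second chain.

By (1), the sign of $I(x;y)-I(x;z)$ distinguishes the two cases, and the tables determine this sign. ∎
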